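# A sharp loss threshold for the convergence of infinitely deep ResNets with linear parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for gradient descent (GD) on infinitely deep Residual Networks (ResNets) usually require an initial loss so small that the parameters barely move. For the model of Barboni, Peyré and Vialard, whose residual blocks lie in a Reproducing Kernel Hilbert Space (RKHS), we determine exactly how large the initial loss may be. With $N$ samples and a least gap $\Delta$ between unequal labels, the threshold is $L_*=\Delta^2/(4N)$, the cost of merging two samples. It does not depend on the kernel, the inputs, the embedding matrices or the norm of the initialization. Below $L_*$, GD drives the loss to zero, at a linear rate if the labels are distinct. In state dimension at least two, for every kernel and dataset in this class, it fails from some initializations with loss arbitrarily close to $L_*$. From any initialization, the loss converges to the $k$-means cost of a partition of the labels. We also prove two global convergence results that need no rescaling of the output layer, one with a warm-up of the targets and one for plain GD at finite width.

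## 1 Introduction

Very deep networks with skip connections are routinely trained to zero loss by first order methods, although the objective is not convex. For sufficiently expressive residual blocks, all critical points are known to be global minimizers. This does not explain convergence, because sublevel sets are unbounded and the parameters may escape to infinity at positive loss. Most proofs exclude such an escape by confining training to a small ball. We instead identify the loss values at which it can occur.

**Continuous models and RKHS parameterization.** In the limit of infinite depth a ResNet becomes a Neural ODE [18]. We study the following model from [1].

**Definition 1 (RKHS-NODE).** Fix an RKHS $V$ of vector fields on $\mathbb R^q$ with kernel $K$, and matrices $A\in\mathbb R^{q\times d}$, $B\in\mathbb R^{d'\times q}$. A control $v\in\mathcal H:=L^2([0,1],V)$ sends an input $x$ to $F(v,x):=Bz_1$, where
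$$\dot z_t=v_t(z_t),\qquad z_0=Ax .$$

Blocks $z\mapsto W\varphi(z)$ with a fixed feature map correspond to $K(z,z')=\langle\varphi(z),\varphi(z')\rangle\mathrm{Id}$. In that case GD on $v$ coincides with GD on $W$.

**Supervised learning.** Given data $(x^i,y^i)_{1\le i\le N}$, write $u^i(v):=F(v,x^i)-y^i$. The empirical risk and the training dynamic are
$$L(v):=\frac1{2N}\sum_{i=1}^N\|u^i(v)\|^2,\qquad v^{n+1}=v^n-\eta_n\nabla L(v^n).$$
Throughout, $B$ is surjective, the points $Ax^i$ are distinct, and the labels are not all equal. We set
$$\Delta:=\min_{y^i\ne y^j}\|y^i-y^j\|,\qquad L_*:=\frac{\Delta^2}{4N}.$$

## 2 Related works and contributions

**Local convergence.** The main theorem of [1] derives linear convergence from a local Polyak–Łojasiewicz (PL) inequality. The initial loss it allows decays exponentially with $\|v^0\|$ and vanishes with the separation of the inputs. Global convergence is then obtained with an output matrix of norm $\Omega(N)$, a form of lazy training [17]. Local PL arguments have since been developed for trained hidden layers [2, 4] and for transformers [3]; see also [5]. The recent rate for deep linear ResNets in [6] assumes that the residuals stay bounded during training. The works [7, 8, 9] concern penalized objectives.

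**Slowly degenerating PL inequalities.** The closest method is that of Gassiat and Suciu [10], which has roots in the continuation method of Sussmann and Chitour [11, 12]. They show that $\|\nabla L(v)\|\ge c\sqrt{L(v)}/(1+\|v\|)$ forces convergence of the gradient flow, and they prove convergence for elliptic control systems. Lemma 1 below is a discrete form of their Proposition 2.2, and our estimate on the last layers is in the spirit of their elliptic case. The system formed by $N$ samples is not uniformly elliptic, since it degenerates when two samples meet. Unconditional convergence is in fact false for it.

**Loss thresholds.** For nearly balanced deep linear networks, convergence holds below the loss of every rank-deficient map [13]. Our threshold is a nonlinear analogue that needs no balancedness. Examples of failure for linear ResNets appear in [21]. For finite feedforward networks, [14] obtains a non-explicit threshold from the finiteness of the set of asymptotic critical values [15]. We use the same notion in infinite dimension and locate these values explicitly. Our sharpness proof is a linking argument in the sense of [16].

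**Contributions.** Under the assumptions of [1], we prove the following.

- Theorem 1 weakens the hypothesis of [1, Theorem 2]. For distinct labels it gives linear convergence on the whole unbounded set $\{L<L_*\}$.
- Theorem 2 describes the limit of the loss for every initialization and all labels.
- Theorem 3 shows that $L_*$ is optimal for each kernel and each dataset when $q\ge2$.
- Theorems 4 and 5 give global convergence with $B$ fixed. Theorem 5 also removes the term $q^8$ from the width required in [1, Theorem 3].

**Notations.** Norms of controls are taken in $\mathcal H$, and $\|\cdot\|_2$ is the spectral norm. We write $\sigma:=\sigma_{\min}(B^\top)>0$, $\delta_A:=\min_{i\ne j}\|Ax^i-Ax^j\|$ and $R_0:=\|v^0\|$.

## 3 Analysis of convergence without an a priori bound

In this section $\kappa>0$ is a constant and $L:\mathcal H\to\mathbb R_+$ is any function whose gradient is Lipschitz on bounded sets. Proofs are in Appendix A.

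### 3.1 Step sizes

For every $\rho\ge0$ and $\gamma\in(0,1)$, Taylor's formula gives $\bar\eta(\rho,\gamma)\in(0,1]$, nonincreasing in $\rho$, such that
$$L(v-\eta\nabla L(v))\le L(v)-\gamma\eta\|\nabla L(v)\|^2\tag{1}$$
whenever $\|v\|\le\rho$ and $0\le\eta\le\bar\eta(\rho,\gamma)$. A constant step suits trajectories that we can bound in advance. In general the step has to adapt.

**Definition 2 (Descent rule).** A *descent rule* sets $\eta_n=\eta(v^n)$, where $\eta:\mathcal H\to(0,1]$ is bounded away from zero on bounded sets and satisfies (1) with $\gamma=1/2$. The rule is *regular* if $\eta$ is continuous and this inequality also holds for all smaller steps.

Armijo backtracking is a descent rule. Any positive continuous function of $\|v\|$ lying below $\bar\eta(\|v\|,1/2)$ is a regular one.

### 3.2 Convergence results

**Lemma 1.** Let $c,R>0$ and $\gamma\in(0,1)$. Assume that $\|\nabla L(v)\|\ge c\sqrt{L(v)}/(1+\kappa\|v\|)$ whenever $\|v-v^0\|\le R$ and $L(v)\le L(v^0)$. Assume also that (1) holds at every iterate in this ball, and that
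$$\frac{2\sqrt{L(v^0)}}{\gamma c}\le\frac1\kappa\log\Big(1+\frac{\kappa R}{1+\kappa R_0}\Big).$$
Then $\sum_n\|v^{n+1}-v^n\|\le R$ and
$$L(v^{n+1})\le\Big(1-\frac{\gamma c^2\eta_n}{(1+\kappa(R_0+R))^2}\Big)L(v^n).$$

**Lemma 2.** For any descent rule and any $v^0$, we have $\liminf_n(1+\kappa\|v^n\|)\|\nabla L(v^n)\|=0$.

## 4 Properties of RKHS-NODE

The two assumptions of [1] are in force in this section and in Section 5.1. Proofs are in Appendix B.

**Assumption 1 (Admissibility).** Every $w\in V$ satisfies $\|w\|_\infty+\|Dw\|_{2,\infty}+\|D^2w\|_{2,\infty}\le\kappa\|w\|_V$.

**Assumption 2 ($N$-universality).** With $\mathbb K(z):=(K(z^i,z^j))_{1\le i,j\le N}$, we have for every $s>0$
$$\lambda_s:=\inf\Big\{\lambda_{\min}(\mathbb K(z)):\ \min_{i\ne j}\|z^i-z^j\|\ge s\Big\}>0 .$$

The number $\lambda_s$, written $\lambda(s^{-1})$ in [1], is nondecreasing in $s$. By adding distant points, the same lower bound holds for families of fewer than $N$ points. Assumption 1 implies that $\Lambda:=\sup_z\lambda_{\max}(\mathbb K(z))$ is finite.

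**Property 1** ([1, Properties 1 and 3], up to the sign convention for $p$). Under Assumption 1, $L$ is differentiable and $\nabla L$ is Lipschitz on bounded sets. If $z^i$ is the trajectory starting from $Ax^i$, then
$$\nabla L(v)_t=\sum_iK(\cdot,z^i_t)p^i_t,\qquad \dot p^i_t=-Dv_t(z^i_t)^\top p^i_t,\qquad p^i_1=\tfrac1NB^\top u^i .$$

### 4.1 A PL property from the last layers

For $\rho,\ell\ge0$, let $a_{ij}:=\|Ax^i-Ax^j\|$ and define
$$s(\rho,\ell):=\min_{i\ne j}\ \max\Big\{a_{ij}e^{-\kappa\rho},\ \ a_{ij}-2\kappa\rho,\ \ \frac{\|y^i-y^j\|-2\sqrt{N\ell}}{e\,\|B\|_2}\Big\}>0 .$$

**Property 2.** If $\|v\|\le\rho$ and $L(v)\le\ell$, then
$$\|\nabla L(v)\|^2\ge\frac{\sigma^2\lambda_{s(\rho,\ell)}}{2N(1+\kappa\|v\|)^2}\,L(v).$$

*Sketch of proof.* We keep only the layers $t\ge1-(1+\kappa\|v\|)^{-2}$. On these layers, distances and adjoint norms change by a factor at most $e$. The third term in $s(\rho,\ell)$ expresses that a small loss keeps the outputs apart, however large $v$ is. ∎

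### 4.2 Convergence of RKHS-NODE

**Theorem 1.**

**(i)** Suppose that for some $R>0$, with $s:=s(R_0+R,L(v^0))$,
$$\frac1\sigma\sqrt{\frac{8NL(v^0)}{\lambda_s}}<\frac1\kappa\log\Big(1+\frac{\kappa R}{1+\kappa R_0}\Big).\tag{2}$$
Then for every sufficiently small constant step, $v^n$ converges to a zero of $L$, and for all $n$
$$\|v^n-v^0\|\le R,\qquad L(v^{n+1})\le(1-\eta_n\mu)L(v^n),\qquad\mu:=\frac{\sigma^2\lambda_s}{4N(1+\kappa(R_0+R))^2}.\tag{3}$$

**(ii)** Suppose that the labels are distinct and that
$$L(v^0)<L_* .$$
Choose $\theta\in(0,1)$ with $L(v^0)\le\theta^2L_*$. Then $v^n$ converges to a zero of $L$, and (3) holds with
$$s=\frac{(1-\theta)\Delta}{e\,\|B\|_2},\qquad R=(G-1)\Big(R_0+\frac1\kappa\Big),\qquad G:=\exp\Big(\frac{3\kappa\Delta}{\sigma\sqrt{\lambda_s}}\Big).$$
This is true for every descent rule and for every constant step $\eta\le\bar\eta(R_0+R,1/2)$.

**Remark 1 (Comparison with [1]).** Let $s_0:=\sigma_{\min}(A)\min_{i\neq j}\|x^i-x^j\|\,e^{-\kappa(R_0+R)}$. The hypothesis of [1, Theorem 2] is
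$$\frac{\sqrt8\,\|B\|_2\sqrt{N\Lambda L(v^0)}}{\sigma^2\lambda_{s_0}}\le Re^{-3\kappa(R_0+R)}.\tag{4}$$
We have $s_0\le s$, $\sigma\le\|B\|_2$ and $\lambda_{s_0}\le\Lambda$, so the left side of (2) is at most that of (4). The right side of (2) is at least $R/(1+\kappa(R_0+R))$, which exceeds that of (4). Part (i) therefore contains that theorem, up to a factor $4$ in $\mu$.

Testing $\mathbb K$ on two opposite vectors gives $\lambda_s\le\kappa^2s^2/2$. Hence (4) can hold only if
$$L(v^0)\le \frac{\sigma^2\delta_A^2\,e^{-8\kappa R_0}}{1000\,N}.$$
The threshold $L_*$ involves none of $\sigma,\delta_A,\kappa,R_0$. The rate $\mu$ in (ii) does not depend on the inputs, and it decays like $R_0^{-2}$ instead of exponentially.

### 4.3 Arbitrary initializations and sharpness

For a partition $\mathcal P$ of $\{1,\dots,N\}$, let $\bar y_C$ be the mean label of the block $C$, and set
$$L_{\mathcal P}:=\frac1{2N}\sum_{C\in\mathcal P}\sum_{i\in C}\|y^i-\bar y_C\|^2 .$$
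A block containing two unequal labels contributes at least $\Delta^2/2$ to the double sum, with equality for a closest pair. So $L_*$ is the least positive value of $L_{\mathcal P}$.

**Property 3.** Let $(v^n)$ be any sequence of controls with bounded loss such that $(1+\kappa\|v^n\|)\|\nabla L(v^n)\|\to0$. Then there are a partition $\mathcal P$ and a subsequence along which
$$F(v^n,x^i)\to\bar y_C\quad\text{and}\quad z^i_1-z^j_1\to0\qquad\text{for all }i,j\in C\in\mathcal P .$$

**Theorem 2.** For any labels, any $v^0\in\mathcal H$ and any descent rule, there is a partition $\mathcal P$ such that $L(v^n)\to L_{\mathcal P}$. If this limit is positive, then $\|v^n\|\to\infty$. If $L(v^0)\le L_*$, the limit is zero.

**Remark 2.** Distinct labels are needed for the linear rate. If $q=d'$ and two labels coincide, then $L$ has no zero, because the flow is injective. A linear rate would make the steps $\|v^{n+1}-v^n\|\le\sqrt{2L(v^n)}$ summable, and so would produce a zero.

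The next result applies to each individual instance of the problem.

**Theorem 3 (Sharpness).** Let $q\ge2$ and $\epsilon>0$. There is a compact set $\mathcal K\subset\{L<L_*+\epsilon\}$ with the following properties.

**(i)** For every regular rule, some $v^0\in\mathcal K$ gives $L(v^n)\to L_*$ and $\|v^n\|\to\infty$.

**(ii)** If the labels are distinct, then for every sufficiently small constant step and every $n$, we have $\max_{v^0\in\mathcal K}L(v^n)>L_*$.

By Theorem 1, convergence is uniform on compact subsets of $\{L<L_*\}$. Part (ii) shows that this fails at any higher level.

## 5 Enforcing convergence without output scaling

A standard initialization usually has loss above $L_*$. We give two ways to obtain convergence from such a start while keeping $B$ fixed. Proofs are in Appendix C.

### 5.1 Global convergence with a warm-up of the targets

Since $L_*$ does not deteriorate with $\|v\|$, the preceding results can be applied repeatedly along a path of targets. This gives a first order version of the continuation method of [11, 12].

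Let $L(v^0)>0$. For $a\in(0,1]$, put $y^i(a):=(1-a)F(v^0,x^i)+ay^i$, and let $L^a$ and $L_*(a)$ be the risk and threshold for these targets. We say that there is *no crossing* if each difference $y^i(a)-y^j(a)$ vanishes either for all $a\in(0,1]$ or for none. Define
$$a_1:=\min\Big\{1,\frac{\sigma\sqrt{\lambda_{s_1}}}{9\kappa\sqrt{NL(v^0)}}\Big\},\qquad a_{m+1}:=\min\Big\{1,\ a_m+\frac14\sqrt{\frac{L_*(a_m)}{L(v^0)}}\Big\},$$
where $s_1:=\delta_Ae^{-2\kappa R_0-1}$. Stage $m$ runs GD on $L^{a_m}$, with a descent rule, until $L^{a_m}\le L_*(a_m)/16$. The stage with $a_m=1$ is GD on $L$ and is never stopped.

**Theorem 4.** If there is no crossing, the warm-up ends after finitely many steps and $L(v^n)\to0$. If moreover the labels are distinct, one small constant step can be used throughout, and the last stage converges linearly to a zero of $L$. There is no crossing in either of these cases:

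1. $v^0=0$ and $BA=0$, with arbitrary labels. The number of stages is then at most $2+5\sqrt{L(0)/L_*}\,\log(1/a_1)$.
2. $d'\ge2$, with arbitrary $v^0,A,B$ and Lebesgue-almost every choice of labels.

### 5.2 Global convergence with finite width

We return to plain GD and apply the estimate on the last layers to each sample separately. Assumption 2 is not needed here. Let $Y\ge\max_i\|BAx^i-y^i\|$ and $\kappa_1\ge1$, and set
$$\varrho:=2e^{8\kappa_1Y/\sigma},\qquad M:=\|B\|_2e^{\varrho},\qquad c_0:=\frac{\sigma^2}{16\varrho^2},\qquad\epsilon_0:=\frac{c_0}{2M^2}.$$

**Proposition 1.** Let $K(z,z')=k(z-z')\mathrm{Id}$ satisfy Assumption 1, with $k(0)=1$ and $\|\nabla k(z)\|\le\kappa_1$ for $\|z\|\le2\varrho$. Suppose that
$$|k(z)|+\|\nabla k(z)\|\le\epsilon_0/N\quad\text{whenever }\|z-A(x^i-x^j)\|\le2\varrho\text{ for some } i\ne j .\tag{5}$$
Then GD from $v^0=0$ with a sufficiently small constant step $\eta$ converges to a zero of $L$, and $\max_i\|u^i(v^n)\|\le(1-c_0\eta/N)^nY$.

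For $\nu\in(2,\infty]$, the Matérn frequency distribution used in [1] is the law of $\omega=\varsigma\zeta$, where $\zeta\sim\mathcal N(0,\mathrm{Id}_q)$ and $\varsigma=(2\nu/\chi^2_{2\nu})^{1/2}$ are independent. The value $\nu=\infty$ means $\varsigma=1$ and gives the Gaussian kernel. With $r$ independent copies of $\omega$, the Random Fourier Features [19] are
$$\varphi(z):=r^{-1/2}\big(\cos\langle\omega_l,z\rangle,\ \sin\langle\omega_l,z\rangle\big)_{1\le l\le r}.$$

**Theorem 5 (Global convergence).** There is a constant $C$, depending only on $\nu,Y,\sigma,\|B\|_2$, such that the following holds for every $\tau\ge2$. If
$$\delta_A\ge C\log N\qquad\text{and}\qquad r\ge C\big(\tau+qN^2\log(qN\tau)\big),$$
then with probability at least $1-\tau^{-1}$ the conclusion of Proposition 1 holds for the feature map $\varphi$, with $\kappa_1$ depending only on $\nu$.

For example, take $A=\alpha(\mathrm{Id}_d,0)^\top$ with $\alpha$ large and $B=\beta(0,\mathrm{Id}_{d'})$ with any fixed $\beta>0$. The constructions of [1] use a similar logarithmic separation. They also need $\sigma=\Omega(N)$, $\nu>4$ and $r=\Omega(\tau q^8)$. In Theorem 5 the state $z^i_1$ moves by at least $\|y^i\|/\beta$ during training, which can be arbitrarily many kernel bandwidths.

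## 6 Conclusion

For RKHS-NODE with $q\ge2$, the largest sublevel set on which GD always reaches zero loss is determined by the labels alone. Training can stall only by merging samples, and then only at one of finitely many explicit loss values.

These results have limits. Theorem 3 does not say how large the set of failing initializations is, and we do not prove convergence of plain GD from a random initialization on general data. The constant $G$ is exponential in $\lambda_s^{-1/2}$, and the constant in Theorem 5 is doubly exponential in $Y/\sigma$. Like [1, Theorem 3], Theorem 5 works with nearly diagonal kernel matrices and says nothing about generalization.

## A Proofs of Section 3

Write $L_n:=L(v^n)$ and $S_n:=\sum_{l<n}\eta_l\|\nabla L(v^l)\|$, so that $\|v^n-v^0\|\le S_n$. Define
$$\Phi(S):=\int_0^S\frac{dx}{1+\kappa(R_0+x)}=\frac1\kappa\log\Big(1+\frac{\kappa S}{1+\kappa R_0}\Big).$$
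The integrand is decreasing, so whenever (1) holds at step $l$,
$$L_l-L_{l+1}\ge\gamma\,(1+\kappa\|v^l\|)\|\nabla L(v^l)\|\,\big(\Phi(S_{l+1})-\Phi(S_l)\big).\tag{6}$$

**Proof of Lemma 1.** Suppose $S_n\le R$, which is true for $n=0$. The hypotheses then apply to every $v^l$ with $l\le n$. If $L_l>0$, (6) gives
$$\sqrt{L_l}-\sqrt{L_{l+1}}\ge\frac{L_l-L_{l+1}}{2\sqrt{L_l}}\ge\frac{\gamma c}2\big(\Phi(S_{l+1})-\Phi(S_l)\big).$$
If $L_l=0$, the gradient vanishes and both ends of this inequality are zero. Summing over $l\le n$ yields $\Phi(S_{n+1})\le2\sqrt{L_0}/(\gamma c)\le\Phi(R)$, so $S_{n+1}\le R$. The rate now follows from (1) and the PL inequality. ∎

**Proof of Lemma 2.** Suppose that $(1+\kappa\|v^n\|)\|\nabla L(v^n)\|\ge c>0$ for all large $n$. Summing (6) shows that $\Phi(S_n)$ is bounded, hence so are $S_n$ and $v^n$. Then $\eta_n$ and $\|\nabla L(v^n)\|$ are eventually bounded away from zero. This forces $S_n\to\infty$, a contradiction. ∎

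## B Proofs of Section 4

For $t\le t'$, put $I:=\kappa\int_t^{t'}\|v_x\|_V\,dx\le\kappa\sqrt{t'-t}\,\|v\|$. Assumption 1 and Grönwall's lemma, applied in both directions of time, give
$$\|z^i_t-z^i_{t'}\|\le I,\qquad e^{-I}\le\frac{\|z^i_t-z^j_t\|}{\|z^i_{t'}-z^j_{t'}\|}\le e^{I},\tag{7}$$
$$\|p^i_t\|\ge e^{-I}\|p^i_{t'}\|,\qquad\|p^i_t-p^i_{t'}\|\le(e^I-1)\|p^i_{t'}\|.\tag{8}$$
Testing against unit vectors of $V$ and using the reproducing property also gives
$$\|K(\cdot,z)p-K(\cdot,z')p'\|_V\le\kappa\big(\|p-p'\|+\|z-z'\|\,\|p'\|\big).\tag{9}$$

### B.1 Proof of Property 2

Let $T:=(1+\kappa\|v\|)^{-2}$ and $t=1-Tx$ with $x\in[0,1]$. On $[t,1]$ we have $I\le\sqrt x\le1$.

By (7) on $[0,t]$, the distance $\|z^i_t-z^j_t\|$ is at least $a_{ij}e^{-\kappa\rho}$ and at least $a_{ij}-2\kappa\rho$. Since $\|u^i\|+\|u^j\|\le2\sqrt{N\ell}$, (7) on $[t,1]$ also gives
$$\|z^i_t-z^j_t\|\ge\frac{\|Bz^i_1-Bz^j_1\|}{e\,\|B\|_2}\ge\frac{\|y^i-y^j\|-2\sqrt{N\ell}}{e\,\|B\|_2}.$$
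So the points $z^i_t$ are separated by $s:=s(\rho,\ell)$. By (8),
$$\|\nabla L(v)_t\|_V^2=\langle p_t,\mathbb K(z_t)p_t\rangle\ge\lambda_se^{-2\sqrt x}\sum_i\|p^i_1\|^2\ge\lambda_se^{-2\sqrt x}\,\frac{2\sigma^2}NL(v).$$
Integrate over $t\in[1-T,1]$ and use $\int_0^1e^{-2\sqrt x}dx=(1-3e^{-2})/2>1/4$. ∎

### B.2 Proof of Theorem 1

In both parts we apply Lemma 1 with $c=\sigma\sqrt{\lambda_s/(2N)}$.

**(i)** Property 2 supplies the PL inequality. The left side of (2) equals $2\sqrt{L(v^0)}/c$. Since (2) is strict, the last hypothesis of Lemma 1 holds for some $\gamma\in[1/2,1)$. Any step $\eta\le\bar\eta(R_0+R,\gamma)$ then gives (3).

**(ii)** Here $2\sqrt{NL(v^0)}\le\theta\Delta$ and the labels are distinct, so $s(\rho,L(v^0))\ge s$ for every $\rho$. Property 2 thus holds with $\lambda_s$ on the whole sublevel set. With $\gamma=1/2$,
$$\frac{2\sqrt{L(v^0)}}{\gamma c}\le\frac{2\sqrt2\,\Delta}{\sigma\sqrt{\lambda_s}}\le\frac{\log G}\kappa=\frac1\kappa\log\Big(1+\frac{\kappa R}{1+\kappa R_0}\Big),$$
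and Lemma 1 gives (3).

In both cases the path has finite length and the steps $\eta_n$ are bounded away from zero. Hence $v^n$ converges, and its limit has zero loss. ∎

### B.3 Proofs of Property 3 and Theorem 2

**Proof of Property 3.** We omit the index $n$ on $z$ and $p$. For large $n$, choose $\epsilon_n\in(0,1]$ tending to zero such that $(1+\kappa\|v^n\|)\|\nabla L(v^n)\|\le\epsilon_n^2$.

On the terminal interval of length $\epsilon_n^2(1+\kappa\|v^n\|)^{-2}$, the mean of $\|\nabla L(v^n)_t\|_V^2$ is at most $\epsilon_n^2$. So some $t_n$ in this interval has $\|\nabla L(v^n)_{t_n}\|_V\le\epsilon_n$. On $[t_n,1]$ we have $I\le\epsilon_n$. The vectors $p^i_1$ are bounded because the loss is, so (7), (8) and (9) give
$$\Big\|\sum_iK(\cdot,z^i_1)p^i_1\Big\|_V\to0 .$$

Pass to a subsequence along which $F(v^n,x^i)\to f^i$ and $\|z^i_1-z^j_1\|\to d_{ij}\in[0,\infty]$. The relation $d_{ij}=0$ is an equivalence relation. Let $\mathcal P$ be its partition, and pick an index $i_C$ in each block. By (9),
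$$\Big\|\sum_{C\in\mathcal P}K(\cdot,z^{i_C}_1)\sum_{i\in C}p^i_1\Big\|_V\to0 .$$
The points $z_1^{i_C}$ are eventually separated by a fixed $s>0$. Assumption 2 therefore yields $\sum_{i\in C}p^i_1\to0$ for each block. Since $B^\top$ is injective, $\sum_{i\in C}(f^i-y^i)=0$. Finally $f^i$ is constant on $C$, so it equals $\bar y_C$. ∎

**Proof of Theorem 2.** The loss is nonincreasing and hence converges. By Lemma 2 and Property 3, a subsequence converges to some $L_{\mathcal P}$, which is therefore the limit.

By Property 2 and (1), every iterate lying in a given ball multiplies the loss by at most a fixed factor less than one. If the limit is positive, each ball therefore contains only finitely many iterates.

If $0<L(v^0)\le L_*$, the first step strictly decreases the loss. Then $L_{\mathcal P}<L_*$, so $L_{\mathcal P}=0$. ∎

### B.4 Proof of Theorem 3

Decrease $\epsilon$ so that no $L_{\mathcal P}$ lies in $(L_*,L_*+\epsilon)$. Renumber the samples so that $w:=y^1-y^2$ has norm $\Delta$, and let $b:=B^\top w/\|B^\top w\|$. Trajectories never meet, so
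$$\Theta(v):=\frac{z^1_1-z^2_1}{\|z^1_1-z^2_1\|}\in\mathbb S^{q-1}$$
is well defined and continuous on $\mathcal H$.

If $\Theta(v)=-b$, then $\langle B(z^1_1-z^2_1),w\rangle<0$, and so $\|u^1-u^2\|=\|B(z^1_1-z^2_1)-w\|>\Delta$. Since $L\ge\|u^1-u^2\|^2/(4N)$, we obtain
$$\Theta(v)=-b\ \Longrightarrow\ L(v)>L_* .\tag{10}$$

**Step 1: a disc of final states.** Let $\mathcal D:=\{\xi\in\mathbb S^{q-1}:\langle\xi,b\rangle\le1/2\}$. This is a closed disc with $-b$ in its interior. Choose $\bar z$ with $B\bar z=(y^1+y^2)/2$, and for $a>0$ put
$$Z^1(\xi):=\bar z+a\xi/2,\qquad Z^2(\xi):=\bar z-a\xi/2 .$$
As final states of the first two samples, these points contribute to the loss the amount
$$\frac{\|aB\xi-w\|^2}{4N}=L_*+\frac{a^2\|B\xi\|^2-2a\|B^\top w\|\langle\xi,b\rangle}{4N}.$$
Fix $a$ so small that this is less than $L_*+\epsilon$ on $\mathcal D$ and less than $L_*$ on $\partial\mathcal D$. Then choose distinct points $Z^3,\dots,Z^N$ off the sphere of centre $\bar z$ and radius $a/2$. Take $BZ^i$ so close to $y^i$ that both strict inequalities hold for the total loss.

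**Step 2: lifting to controls.** The set of $N$-tuples of distinct points is the complement of finitely many subspaces of codimension $q\ge2$. It is therefore open and connected. For $t\in[0,\frac12]$, let $Z_t(\xi)$ follow a smooth path in this set from $(Ax^i)_i$ to $Z(-b)$, the same for all $\xi$. For $t\in[\frac12,1]$, let $Z_t(\xi):=Z(\xi_t)$, where $\xi_t$ is the normalization of $(2t-1)\xi-(2-2t)b$. This vector never vanishes because $b\notin\mathcal D$. Set
$$v(\xi)_t:=\sum_iK(\cdot,Z^i_t)\alpha^i_t,\qquad\alpha_t:=\mathbb K(Z_t)^{-1}\partial_tZ_t .$$
By Assumption 2 and (9), the map $\xi\mapsto v(\xi)$ is continuous from $\mathcal D$ to $\mathcal H$. By uniqueness for the forward equation, the trajectories of $v(\xi)$ are the $Z^i_t(\xi)$. In particular $\Theta(v(\xi))=\xi$. Let $\mathcal K:=v(\mathcal D)$.

**Step 3: degree.** Run GD from $v(\xi)$ and join consecutive iterates by segments. For a regular rule or a constant step, this defines $v^x(\xi)$, continuous in $(x,\xi)\in\mathbb R_+\times\mathcal D$.

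We claim that $L(v^x(\xi))<L_*$ for all $x$ when $\xi\in\partial\mathcal D$. For a regular rule this follows from Definition 2. In case (ii), Theorem 1(ii) confines all trajectories starting in the compact set $v(\partial\mathcal D)$ to one ball, independent of the small step $\eta$. Inequality (1) then holds along every segment, which proves the claim.

By (10), the maps $\Theta\circ v^x:\mathcal D\to\mathbb S^{q-1}$ avoid $-b$ on $\partial\mathcal D$. Their Brouwer degree at $-b$ is thus independent of $x$, and it equals $1$ at $x=0$. So for each $n$, some $\xi$ satisfies $\Theta(v^n(\xi))=-b$, and then $L(v^n(\xi))>L_*$. This proves (ii).

For a regular rule, the nonempty compact sets $\{\xi\in\mathcal D:L(v^n(\xi))\ge L_*\}$ decrease with $n$, so they have a common point. The loss from that point converges to a value in $[L_*,L_*+\epsilon)$. Theorem 2 and the choice of $\epsilon$ now give (i). ∎

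## C Proofs of Section 5

### C.1 Proof of Theorem 4

Write $L_0:=L(v^0)$, so that $L^a(v^0)=a^2L_0$. In the first stage, apply Property 2 and Lemma 1 with $\gamma=1/2$, $R=R_0+1/\kappa$ and $c=\sigma\sqrt{\lambda_{s_1}/(2N)}$. This is allowed because
$$\frac{4a_1\sqrt{L_0}}c\le\frac{4\sqrt2}{9\kappa}<\frac{\log2}\kappa .$$
Hence GD drives $L^{a_1}$ to zero linearly.

By the triangle inequality, $a\mapsto\sqrt{L^a(v)}$ is $\sqrt{L_0}$-Lipschitz. When there is no crossing, the set of pairs with unequal targets does not depend on $a\in(0,1]$. Each difference $y^i(a)-y^j(a)$ has speed at most $2\sqrt{NL_0}$. So $\sqrt{L_*(a)}$ is positive and $\sqrt{L_0}$-Lipschitz as well. When stage $m$ stops at $v$, we therefore have
$$\sqrt{L^{a_{m+1}}(v)}\le\tfrac12\sqrt{L_*(a_m)}\le\tfrac23\sqrt{L_*(a_{m+1})}.$$
By Theorem 2, the next stage drives its loss to zero. Since $L_*(a)$ is bounded away from zero on $[a_1,1]$, there are finitely many stages.

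For distinct labels, Theorem 1(ii) with $\theta=2/3$ shows that each later stage multiplies $1+\kappa\|v\|$ by at most a constant independent of the step. The whole run thus lies in a ball known in advance, and one small constant step suffices.

In case 1, $y^i(a)=ay^i$, so there is no crossing and $L_*(a)=a^2L_*$. Also $L_0\ge L_*$, because $L_0$ is at least the cost of the partition with one block. Until it reaches $1$, the sequence $a_m$ is geometric with ratio $1+\frac14\sqrt{L_*/L_0}$. The bound on the number of stages follows from $\log(1+x)\ge4x/5$ on $[0,1/4]$.

In case 2, a crossing requires $y^i-y^j$ to be a multiple of the fixed vector $F(v^0,x^i)-F(v^0,x^j)$ for some $i\neq j$. For $d'\ge2$ such labels form a null set. ∎

### C.2 Proof of Proposition 1

Let $h:=\eta/N$ and $g^i:=\nabla(\frac12\|u^i\|^2)$, so that $v^{n+1}=v^n-h\sum_jg^j(v^n)$. With $\pi^i:=Np^i$, we have $g^i_t=k(\cdot-z^i_t)\pi^i_t$ and $\|g^i_t\|_V=\|\pi^i_t\|$. Apply Property 1 to a single input with two different labels and subtract. This shows that $Du^i$ is Lipschitz on bounded sets. Put
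$$S^i_n:=h\sum_{l<n}\|g^i(v^l)\|,\qquad U_n:=\max_i\|u^i(v^n)\|,\qquad\bar S:=\frac{\varrho-2}{\kappa_1}.$$
Note that $\epsilon_0\bar S\le1$ and $|k|\le1$. We prove by induction that
$$S^i_n\le\bar S\ \text{ for all }i,\qquad U_n\le(1-c_0h)^nY .\tag{11}$$
This is clear for $n=0$. Assume it up to $n$, and let $l\le n$.

**Step 1: localization.** Let $\mathcal B_i$ be the closed ball of centre $Ax^i$ and radius $\varrho$. Suppose that under all controls before $v^l$, each trajectory $z^j$ lies in $\mathcal B_j$. Set
$$m^i_t:=\sup_{z\in\mathcal B_i}\max\big(\|v^l_t(z)\|,\|Dv^l_t(z)\|_2\big).$$
Expanding $v^l$ as a sum of past gradients and using (5) gives
$$\|m^i\|_{L^2}\le\kappa_1S^i_l+\frac{\epsilon_0}N\sum_{j\ne i}S^j_l\le\kappa_1S^i_l+1\le\varrho-1 .$$
So under $v^l$ the trajectory $z^i$ cannot leave $\mathcal B_i$. By induction on $l$, these conclusions hold for all $l\le n$.

**Step 2: estimates for one sample.** Grönwall's lemma now applies along $z^i$ with $m^i_t$ in place of $\kappa\|v_t\|_V$. The computation of B.1 on the terminal interval of length $(1+\|m^i\|_{L^2})^{-2}$ gives, at $v^l$,
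$$\|g^i\|\ge\frac{\sigma\|u^i\|}{2(2+\kappa_1S^i_l)}\ge\frac{\sigma\|u^i\|}{2\varrho}.\tag{12}$$
The linearized flow along $z^i$ has norm at most $e^\varrho$. Hence $\|\pi^i_t\|\le M\|u^i\|$, and $\|Du^i[w]\|\le M\int_0^1\|w_t(z^i_t)\|dt$ for all $w\in\mathcal H$. It follows that
$$\|Du^i[g^i]\|\le M\|g^i\|,\qquad\sum_{j\ne i}\|Du^i[g^j]\|\le\epsilon_0M^2U_l=\frac{c_0}2U_l .$$

**Step 3: one step of GD.** Take $h\le\min(1,M^{-2})$. Since $\langle u^i,Du^i[g^i]\rangle=\|g^i\|^2$,
$$\|u^i-hDu^i[g^i]\|^2\le\|u^i\|^2-h\|g^i\|^2 .$$
We have $\|v^l\|\le N\bar S$, $\|v^{l+1}-v^l\|\le hNMU_l$ and $U_l\le Y$. The Taylor remainder of $u^i$ is therefore at most $C'h^2U_l$, with $C'$ independent of $h$, $l$ and $n$. Require also that $C'h\le c_0/2$.

Using $\sqrt{x^2-y}\le x-y/(2x)$ and (12), we obtain
$$\|u^i(v^{l+1})\|\le\|u^i(v^l)\|-\frac\sigma4\,\frac{S^i_{l+1}-S^i_l}{2+\kappa_1S^i_l}+c_0hU_l .\tag{13}$$
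This also holds when $u^i(v^l)=0$, since then $g^i=0$.

By (12), the subtracted term is at least $2c_0h\|u^i(v^l)\|$. As $2c_0h\le1$, it follows that $U_{l+1}\le(1-c_0h)U_l$. In particular $\sum_{l\le n}c_0hU_l\le Y$. Summing (13) over $l\le n$ and comparing the sum with an integral gives
$$\frac\sigma{4\kappa_1}\log\Big(1+\frac{\kappa_1S^i_{n+1}}2\Big)\le2Y .$$
By the definition of $\varrho$, this says $S^i_{n+1}\le\bar S$, which completes the induction.

The path has length at most $N\bar S$, so it converges. By (11), its limit has zero loss. ∎

### C.3 Proof of Theorem 5

The kernel of $\varphi$ is $\hat k(z)=\frac1r\sum_l\cos\langle\omega_l,z\rangle$. It has $\hat k(0)=1$. It satisfies Assumption 1 with some finite constant, which affects only the step size.

Let $m_\nu:=1+\mathbb E\varsigma^2$ and $\kappa_1:=1+\sqrt{m_\nu}$. This fixes $\varrho$ and $\epsilon_0$. Put $\epsilon':=\epsilon_0/(8N)$. Below, $C_1,C_2$ depend only on $\nu,Y,\sigma,\|B\|_2$, and $C$ is taken large enough.

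Conditionally on $(\varsigma_l)$, the mean of $\hat k$ is $\bar k(z):=\frac1r\sum_le^{-\varsigma_l^2\|z\|^2/2}$. Each of the following events has probability at least $1-1/(4\tau)$.

- **(a)** $\frac1r\sum_l\varsigma_l^2\le m_\nu$. This is Chebyshev's inequality, since $\mathbb E\varsigma^4<\infty$ for $\nu>2$ and $r\ge C\tau$.
- **(b)** $\frac1r\sum_l\|\omega_l\|^2\le4\tau qm_\nu$. This is Markov's inequality.
- **(c)** $\frac1r\sum_le^{-\varsigma_l^2\delta_A^2/32}\le2\epsilon'$. The $\chi^2$ tail bound gives $\mathbb Ee^{-\varsigma^2x^2/2}\le\mathbb P(\varsigma^2\le1/x)+e^{-x/2}\le C_1e^{-x/2}$. So the expectation of this average is at most $\epsilon'$ when $\delta_A\ge C\log N$. Hoeffding's inequality bounds the deviation by $\epsilon'$.

Let $\mathcal Z$ be the union of the balls of radius $2\varrho$ around the points $A(x^i-x^j)$, including $i=j$. For $z\in\mathcal Z$ and a unit vector $\xi$, consider $(\hat k-\bar k)(z)$ and $\partial_\xi(\hat k-\bar k)(z)$. Conditionally on $(\varsigma_l)$, these are averages of independent centred variables with sub-Gaussian norms $O(1)$ and $O(\varsigma_l)$ respectively. On (a), the sub-Gaussian Hoeffding inequality [20, Theorem 2.6.2] shows that each exceeds $\epsilon'$ in absolute value with probability at most $2\exp(-r\epsilon'^2/C_1)$.

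On (a) and (b), both functions are $C_1q\tau$-Lipschitz in $(z,\xi)$. The set $\mathcal Z\times\mathbb S^{q-1}$ has a deterministic net of mesh $\epsilon'/(C_1q\tau)$ with at most $\exp(C_2q\log(qN\tau))$ points. Take a union bound over the net and use the lower bound on $r$. With probability at least $1-\tau^{-1}$, the events (a), (b), (c) hold together with
$$|\hat k-\bar k|+\|\nabla\hat k-\nabla\bar k\|\le4\epsilon'\quad\text{on }\mathcal Z .\tag{14}$$

We check the hypotheses of Proposition 1 on this event. First, $\|\nabla\bar k\|\le\frac1r\sum_l\varsigma_l\le\sqrt{m_\nu}$ everywhere. So (14) gives $\|\nabla\hat k(z)\|\le\kappa_1$ for $\|z\|\le2\varrho$.

Second, for large $C$ we have $\delta_A\ge4\varrho$, so every $z$ in (5) satisfies $\|z\|\ge\delta_A/2\ge1$. Using $(1+x)e^{-x/2}\le2e^{-x/8}$ and (c),
$$|\bar k(z)|+\|\nabla\bar k(z)\|\le\frac1r\sum_l(1+\varsigma_l^2\|z\|^2)e^{-\varsigma_l^2\|z\|^2/2}\le\frac2r\sum_le^{-\varsigma_l^2\delta_A^2/32}\le4\epsilon' .$$
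Adding (14) gives the bound $8\epsilon'=\epsilon_0/N$ required in (5). ∎
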